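# Optimal Weights for Moving Sum Algorithms at a Given Average Run Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A moving sum algorithm reports a change when a weighted sum of recent observations exceeds a threshold. Its average run length (ARL) has been studied extensively for given weights. We ask which weights detect an abrupt shift soonest at a given ARL, when every span and all real weights are allowed. For a large class of light-tailed distributions, we find the minimal delay to second order and construct weights that attain it. For a shift $\theta$ in standard normal noise and ARL $\gamma$, the minimum is $n+(2\kappa/\theta+o(1))\sqrt n$, where $n=2\log\gamma/\theta^2$ and $\kappa\approx0.704$. The weight at lag $i$ is then asymptotically the square root of the probability that the change is still undetected after $i$ samples. By comparison, the best moving average has delay $n+(1/\theta+o(1))\sqrt{n\log n}$, and the best filtered derivative has delay $(4+o(1))n$.

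## 1. Introduction

Many procedures for detecting a change in the mean of a process pass the observations through a linear filter and compare the output with a threshold. The moving average (MA) uses equal weights, the exponentially weighted moving average (EWMA) uses geometric weights, and the filtered derivative (FD) subtracts one block sum from the next. Kar, Mehrotra and Varshney (2009) consider moving sum (MOSUM) algorithms with arbitrary real weights, and approximate their average run length (ARL) using survival probabilities.

The ARL places all members of this class on a common scale, so one can ask which member is best. Lai (1995) showed that a well-chosen MA matches the likelihood-based CUSUM procedure to first order. That result does not tell us whether unequal weights help, what shape they should have, or whether some linear filter comes within a bounded delay of CUSUM.

In this paper, we answer these questions as the ARL grows. Let $n$ be the first-order delay. We show that every MOSUM algorithm loses at least an explicit multiple of $\sqrt n$, and that a flat window with a particular taper loses no more. The taper follows a simple rule: the information spent on lag $i$ is proportional to the probability that the change remains undetected after $i$ samples. Equal weights lose a multiple of $\sqrt{n\log n}$, so they are not second-order optimal.

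Section 2 sets up the model. Section 3 gives the optimal weights and the matching lower bound. The lower bound uses a structure theorem for good weights, which is proved in Section 4. Section 5 treats the MA and FD algorithms, and Section 6 concludes.

## 2. Notations

Let $X_t$, $t\in\mathbb Z$, be independent. Under $P_\nu$, the law of $X_t$ is $F_0$ for $t\le\nu$ and $F_1$ for $t>\nu$. Under $P_\infty$ there is no change. We assume:

- **(A1)** $F_0$ has mean $0$, and $\psi(s)=\log\int e^{sx}F_0(dx)$ is finite on a neighbourhood of an interval $[0,\lambda]$, where $\psi'(\lambda)=\theta>0$.
- **(A2)** $F_1$ has mean $\theta$, variance $\sigma^2>0$, and a density $dF_1/dF_0\in L^{1+\epsilon}(F_0)$ for some $\epsilon>0$.

These conditions cover shifts of normal, Laplace and logistic noise and, after centring, changes in Poisson or Bernoulli data. The *normal case* means $F_0=N(0,1)$ and $F_1=N(\theta,1)$.

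A MOSUM algorithm consists of real weights $c_0,\dots,c_{k-1}$ and a threshold $h$. We put $c_i=0$ for $i\ge k$. Time is labelled so that the first test, made with a full window, occurs at $t=1$. Let
$$Y_t=\sum_i c_iX_{t-i},\qquad N=\min\{t\ge1:Y_t>h\},\qquad C_t=\sum_{i<t}c_i .$$
We use the following quantities.

- $p=P_\infty(Y_1>h)$ is the false alarm probability of one test.
- $q_\nu=P_\infty(N>\nu)$ is the survival probability.
- $A=E_\infty N=\sum_{\nu\ge0}q_\nu$ is the ARL. Kar et al. (2009) use $L=A+k-1$. We omit the $k-1$, since zero weights could otherwise inflate the ARL.
- $D_\nu=E_\nu(N-\nu\mid N>\nu)$ is the conditional delay, defined when $q_\nu>0$.

The worst-case delay (Pollak, 1985) and the stationary delay (see Pollak and Tartakovsky, 2009) are
$$D=\sup_{\nu\ge0}D_\nu,\qquad \bar D=\frac1A\sum_{\nu\ge0}q_\nu D_\nu\le D .$$
If $p=0$, then by (A2) the algorithm never stops, so we assume $p>0$. Disjoint windows give $A\le k/p$.

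Fix a compact interval $J$ inside the interior of the range of $\psi'$, with $[0,\theta]$ in the interior of $J$. For $x=\psi'(s)\in J$, the tilted law $e^{sy-\psi(s)}F_0(dy)$ has mean $x$ and information $I(x)=sx-\psi(s)$. The function $I$ is smooth and strictly convex, with $I'(x)=s$ and $I(0)=I'(0)=0$. For a target ARL $\gamma$, put
$$I_\theta=I(\theta),\qquad n=\frac{\log\gamma}{I_\theta},\qquad k_*=\lceil n+n^{0.9}\rceil,\qquad m=\lceil25n\rceil .$$
All limits are as $\gamma\to\infty$, and inequalities are asserted for large $\gamma$. The letter $K$ denotes constants that depend only on $F_0,F_1$ and may change from line to line.

Define increasing functions $g,w:[0,1]\to[0,1]$ by
$$I(\theta g(u))=uI_\theta,\qquad \lambda w(u)=I'(\theta g(u)).$$
Both lie between $\sqrt u/K$ and $K\sqrt u$, and both are at least $1-K(1-u)$. With $\bar\Phi$ the standard normal tail, let
$$\kappa=\int_{\mathbb R}\big[g(\bar\Phi(z))-\bar\Phi(z)\big]dz=\int_{\mathbb R}\big[g(\bar\Phi(z))-1_{z<0}\big]dz .$$
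Strict convexity gives $g(u)>u$ on $(0,1)$, so $\kappa>0$. In the normal case, $\lambda=\theta$, $I_\theta=\theta^2/2$, $g(u)=w(u)=\sqrt u$ and $\kappa\approx0.704$.

We use three standard estimates; see Petrov (1975) for the first two.

**Bernstein's inequality.** Both laws have exponential moments near zero, $F_1$ by Hölder's inequality. Hence, under any $P_\nu$,
$$P\Big(\Big|\sum a_t(X_t-EX_t)\Big|>K\|a\|_2\log n\Big)\le n^{-5}.\tag{1}$$

**Normal approximation.** Let $Z=\sum_{1\le t\le n}(X_t-\theta)$. The Berry–Esseen theorem gives
$$P_0(Z\le-z\sigma\sqrt n)=\bar\Phi(z)+O(n^{-1/2})\tag{2}$$
uniformly in $z$. By Cramér's theorem, the left side is also $(1+o(1))\bar\Phi(z)$ uniformly for $0\le z\le\log n$.

**Change of measure.** Let $Q$ tilt at most $m$ of the observations so that they have means $x_i\in J$. Then
$$\Lambda=\log\frac{dQ}{dP_\infty}=\sum I(x_i)+\sum I'(x_i)(X_i-x_i),\qquad P_\infty(B)\ge e^{-y}Q(B,\ \Lambda\le y).\tag{3}$$
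Two applications of Chebyshev's inequality give
$$P_\infty\Big(\sum a_iX_i\ge\sum a_ix_i-K\|a\|_2\Big)\ge\exp\Big(-\sum I(x_i)-K\sqrt n\Big).\tag{4}$$

**Lemma 1.** *If $4kp\le1$, then $A\ge1/(2p)$ and $D\le D_0/(1-2kp)$.*

*Proof.* Put $q_t=1$ for $t<0$. Independence gives $q_{t-1}-q_t\le p\,q_{t-k}$. If $q_s\ge(1-2p)q_{s-1}$ for all $s<t$, then $q_{t-k}\le2q_{t-1}$, and the same inequality follows for $s=t$. It therefore holds for all $s$, which bounds $A$. The tests after time $\nu$ are independent of $\{N>\nu-k\}$. Thus $q_\nu D_\nu\le q_{\nu-k}D_0\le q_\nu D_0/(1-2kp)$. ∎

Let $\mathbf 1_n$ be the indicator of $\{0\le i<n\}$. We call an algorithm of span at most $m$ *nearly flat* if
$$\|c-\mathbf 1_n\|_1\le n^{0.82},\qquad\|c-\mathbf 1_n\|_2\le n^{0.46},\qquad|h-\theta n|\le n^{0.82}.$$
For such an algorithm, the noise barely moves while the signal crosses the threshold.

**Lemma 2.** *For a nearly flat algorithm, the following hold outside an event of $P_0$-probability at most $n^{-3}$. There is no alarm before time $n-n^{0.9}$, and*
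$$|Y_t-\theta C_t-Z|\le n^{0.47}\qquad\text{for } n-n^{0.9}\le t\le k_* .$$

*Proof.* We have $E_0Y_t=\theta C_t$. For $t<n-n^{0.9}$, this mean is below $h-\theta n^{0.9}/2$, while $\|c\|_2\le K\sqrt n$. For the remaining $t$, the centred linear form $Y_t-\theta C_t-Z$ has coefficient norm at most $n^{0.46}+Kn^{0.45}$. Apply (1) and a union bound. ∎

## 3. Main results

Given a number $\tau$, take $k=k_*$ and $h=\theta\tau$. Starting from $C_0=0$, define the weights recursively by
$$z_i=\frac{\theta(C_i-\tau)}{\sigma\sqrt n},\qquad u_i=\bar\Phi(z_i),\qquad c_i=w(u_i).\tag{5}$$
We also define $z_k$ and $u_k$ by these formulas. The weights are positive and decreasing. The number $u_i$ approximates $P_0(N>i)$, and the tilt $\lambda c_i$ has information exactly $u_iI_\theta$.

**Theorem 1 (Tapered weights).** *There is a $\tau=n+O(\sqrt n)$ that solves*
$$\lambda\theta\tau-\sum_{i<k}\psi(\lambda c_i)=\log(2\gamma).\tag{6}$$
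*For this $\tau$, the algorithm (5) has $A\ge\gamma$ and*
$$D\le n+\frac{\kappa\lambda\sigma}{I_\theta}\sqrt n+o(\sqrt n).$$

*Proof.* Until $\tau$ is chosen, all estimates are uniform in $|\tau-n|\le n^{0.6}$.

*Shape of the weights.* We have $c_i\ge1-n^{-2}$ when $z_i\le-\log n$, and $c_i\le n^{-2}$ when $z_i\ge\log n$. Since $C_i\le i$, the first bound applies for $i\le\tau-K\sqrt n\log n$. The second gives $C_k\le\tau+K\sqrt n\log n$. Hence $\|c-\mathbf 1_n\|_1\le Kn^{0.6}$, and the algorithm is nearly flat because $0\le c_i\le1$. The weights decrease, so $w(u_k)\le Kn^{0.6}/n^{0.9}$. Therefore
$$u_k\le Kn^{-0.6},\qquad z_k\ge\sqrt{(1.2-o(1))\log n}.\tag{7}$$

The increments $z_{i+1}-z_i=\theta c_i/(\sigma\sqrt n)$ tend to zero uniformly, and $\sum_{z_i<0}c_i=\tau+O(1)$. For a continuous $f$ with $|f(z)-1_{z<0}|\le Ke^{-z^2/4}$, Riemann summation therefore gives
$$\sum_{i<k}c_if(z_i)=\tau+\frac{\sigma\sqrt n}{\theta}\Big(\int[f(z)-1_{z<0}]\,dz+o(1)\Big).$$
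Taking $f=g(\bar\Phi)$ and $f=\bar\Phi/w(\bar\Phi)$, we obtain
$$\sum_{i<k} c_ig(u_i)=\tau+(\kappa+o(1))\frac{\sigma\sqrt n}\theta,\qquad\sum_{i<k} u_i=\tau+O(\sqrt n).$$

*False alarms.* By the definitions of $g$ and $w$, we have $\psi(\lambda c_i)=\lambda\theta c_ig(u_i)-u_iI_\theta$. The left side of (6) thus equals
$$I_\theta\sum_{i<k} u_i-(\kappa+o(1))\lambda\sigma\sqrt n=I_\theta\tau+O(\sqrt n).$$
It is continuous in $\tau$, so (6) has a solution $\tau=n+O(\sqrt n)$. For this solution,
$$\sum_{i<k}u_i=n+\frac{\kappa\lambda\sigma}{I_\theta}\sqrt n+o(\sqrt n).\tag{8}$$
Chernoff's inequality and (6) give $p\le1/(2\gamma)$. By Lemma 1, $A\ge\gamma$, and it remains to bound $D_0$.

*Delay.* Put $\rho=n^{-0.03}/\sigma$. For $n-n^{0.9}\le t<k$, Lemma 2 and (2) give
$$P_0(N>t)\le P_0(Y_t\le h)\le\bar\Phi(z_t-\rho)+Kn^{-1/2}.$$
For smaller $t$ we have $u_t\ge1-n^{-2}$. Since $w(u)\ge\sqrt u/K$,
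$$\sum_{t<k}\big[\bar\Phi(z_t-\rho)-u_t\big]\le K\rho\sum_{t<k}c_te^{-z_t^2/8}=O(\rho\sqrt n).$$
Consequently $E_0\min(N,k)\le\sum_{t<k}u_t+o(\sqrt n)$.

The statistics $Y_k,Y_{2k},\dots$ are i.i.d. under $P_0$. With $\pi=P_0(Y_k\le h)$, this gives
$$E_0(N-k)^+\le\frac{k\pi}{1-\pi}.\tag{9}$$
Lemma 2, (7) and Cramér's theorem give $\pi\le n^{-0.55}$. Thus (9) is $o(\sqrt n)$, and (8) completes the proof. ∎

### 3.1 Previous work on choosing the weights

Lai (1974) studied charts based on general weighted sums and bounded their ARL for nonnegative weights. Böhm and Hackl (1990) sharpened those bounds. Like the series of Kar et al. (2009), these results evaluate a given algorithm.

The closest result on optimality is due to Lai (1995). He showed that a moving average of log-likelihood ratios, with span slightly larger than $n$, has delay $(1+o(1))n$. In that setting $F_1$ is a tilt of $F_0$, and $I_\theta$ is the Kullback–Leibler number. The best unrestricted procedures then have delay $n+O(1)$ (Lorden, 1971; Pollak, 1985). For Brownian observations, Srivastava and Wu (1993) found that the best EWMA is slower by a factor of about $1.23$.

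Other weights have been explored numerically. Apley and Chin (2007) optimize a general linear filter under an ARL constraint. Knoth, Woodall and Tercero-Gómez (2021) find that a popular generalization of the EWMA weights gives no advantage over a well-designed EWMA. We know of no earlier determination of the second-order optimum over all weights, or of weights that attain it.

### 3.2 Lower bound for arbitrary weights

The next theorem shows that Theorem 1 cannot be improved by negative weights, irregular weights or a longer span. Change of measure is the usual route to lower bounds on delay (Lai, 1998). Here the new measure is built from the algorithm's own detection probabilities.

**Theorem 2 (Optimality).** *Among all MOSUM algorithms with $A\ge\gamma$, both $\inf D$ and $\inf\bar D$ equal*
$$n+\frac{\kappa\lambda\sigma}{I_\theta}\sqrt n+o(\sqrt n).$$

*Proof.* By Theorem 1, it suffices to bound $\bar D$ from below for algorithms with $\bar D\le n+n^{0.51}$. Theorem 3, proved independently in Section 4, supplies a nearly flat algorithm with weights $a$, threshold $h'$, statistic $Y'$ and run length $N'$ such that
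$$P_\infty(Y'_1>h')\le\frac{\exp(Kn^{0.45})}{\gamma},\qquad E_0\min(N',m)\le\bar D+1.\tag{10}$$
For $0\le t\le k_*$, now let
$$C_t^+=\sum_{i<t}a_i^+,\qquad z_t=\frac{\theta C_t^+-h'+n^{0.47}}{\sigma\sqrt n},\qquad u_t=\bar\Phi(z_t).$$
Outside the exceptional event of Lemma 2, $Z\le-z_t\sigma\sqrt n$ implies $N'>t$. We use (2) for $t\ge n-n^{0.9}$ and the first part of Lemma 2 for smaller $t$. This gives
$$\sum_{t<k_*}u_t\le\bar D+o(\sqrt n).\tag{11}$$
Near flatness gives $u_t\ge1-n^{-2}$ for $t\le n-n^{0.85}$. As $u_t$ decreases, the sum in (11) is at least $n-2n^{0.85}+n^{0.9}u_{k_*}$. Hence $u_{k_*}\to0$, that is, $z_{k_*}\to\infty$.

Relabel one window so that $Y'=\sum_{i<m}a_iX_i$. Let $Q$ be the tilted measure with
$$x_i=\begin{cases}\theta g(u_i)&\text{if } i<k_*\text{ and }a_i>0,\\0&\text{otherwise.}\end{cases}$$
Then $\sum I(x_i)\le I_\theta\sum_{i<k_*}u_i$. The mean $M=E_QY'$ satisfies
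$$M=\sum_{i<k_*}\theta a_i^+g(u_i)\overset{(a)}\ge\int_0^{\theta C^+_{k_*}}g\Big(\bar\Phi\Big(\frac{y-h'+n^{0.47}}{\sigma\sqrt n}\Big)\Big)dy\overset{(b)}=h'+(\kappa\sigma+o(1))\sqrt n .$$
Here (a) holds because the integrand decreases, and (b) because $z_0\to-\infty$ and $z_{k_*}\to\infty$.

At most $n^{0.82}$ indices $i<n$ have $a_i\le0$. Hence the vector $(I'(x_i))$ is within $Kn^{0.45}$ of $\lambda\mathbf 1_n$ in Euclidean norm. Put $G=\sum_{i<n}(X_i-x_i)$. Chebyshev's inequality gives, in $Q$-probability,
$$Y'=M+G+o(\sqrt n),\qquad\Lambda=\sum I(x_i)+\lambda G+o(\sqrt n).$$
By Lyapunov's theorem, $G/\sqrt n$ converges in law to $N(0,\psi''(\lambda))$.

Fix $\eta>0$. The event $\{\eta<G/\sqrt n+\kappa\sigma<2\eta\}$ has $Q$-probability bounded away from zero. On this event, apart from a set of vanishing probability,
$$Y'>h'\qquad\text{and}\qquad\Lambda\le I_\theta\sum_{i<k_*}u_i-\lambda(\kappa\sigma-3\eta)\sqrt n .$$
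Comparing (3) with (10), we get
$$nI_\theta\le I_\theta\sum_{i<k_*}u_i-\lambda(\kappa\sigma-3\eta)\sqrt n+o(\sqrt n).$$
Now use (11) and let $\eta\downarrow0$. ∎

When $F_1$ is a tilt of $F_0$, the second term in Theorem 2 is therefore the asymptotic cost of using a linear filter in place of CUSUM.

## 4. Flatness of good weights for moving sums

Two difficulties arise with arbitrary weights. First, the bound $A\le k/p$ is useless when the span is comparable to $\gamma$. Second, a good algorithm need not itself be nearly flat. With two-valued observations, for example, a huge weight on the newest sample may only restrict alarms to times when that sample takes its larger value. We therefore remove the remote weights first and the largest weights next.

By an *upper quantile* of a random variable $W$ we mean a number $v$ with $P(W>v)\le n^{-5}\le P(W\ge v)$.

**Lemma 3 (Truncation).** *Suppose $A\ge\gamma$, and let $U_t=\sum_{i<m}c_iX_{t-i}$. There is a threshold $h_1$ such that $N_1=\min\{t\ge1:U_t>h_1\}$ satisfies*
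$$P_\infty(U_1>h_1)\le n^7/\gamma,\qquad E_0\min(N_1,m)\le\bar D+o(1).$$

*Proof.* For $t\in\mathbb Z$, let $R_t=\min\{r\ge1:Y_{t+1-r}>h\}$. Then $P_\infty(R_t>\nu)=q_\nu$, so $E_\infty R_t=A$. A shift of time gives $q_\nu D_\nu=E_0[N;R_0>\nu]$. Summing over $\nu$,
$$\bar D=E_0[R_0N]/A .$$
Let $\tilde P_0$ and $\tilde P_\infty$ have density $R_0/A$ with respect to $P_0$ and $P_\infty$. Since $R_{t+1}\le R_t+1$ and the means are equal,
$$|E_\infty[R_t\phi]-E_\infty[R_s\phi]|\le|t-s|\qquad\text{whenever }0\le\phi\le1.\tag{12}$$
The same holds under $P_0$ when $s,t\le0$.

The remainder $W_t=Y_t-U_t$ depends only on observations up to time $t-m$. Let $\omega$ be an upper quantile of $W_m$ under $\tilde P_\infty$, and put $h_1=h-\omega$. Under $\tilde P_\infty$, the sum $U_m$ keeps its original law and is independent of $W_m$. Also $R_m=1$ on $\{Y_m>h\}$. By (12),
$$n^{-5}P_\infty(U_m>h_1)\le\tilde P_\infty(Y_m>h)\le(1+m)/\gamma,$$
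which proves the first claim.

For $1\le t\le m$, replace $R_0$ by $R_{t-m}$ using (12). Stationarity gives $\tilde P_0(W_t>\omega)\le n^{-5}+m/\gamma$. If none of these $m$ events occurs, then $N\ge\min(N_1,m)$. Hence
$$\bar D\ge\tilde E_0\min(N_1,m)-m^2(n^{-5}+m/\gamma).$$
Finally, replacing $R_0$ by $R_{-m}$ changes the last expectation by at most $m^2/\gamma$, and $R_{-m}$ is independent of $N_1$. ∎

**Theorem 3 (Flatness).** *Suppose $A\ge\gamma$ and $\bar D\le n+n^{0.51}$. Form $a$ from $(c_0,\dots,c_{m-1})$ by setting the $j=\lceil n^{0.45}\rceil$ entries of largest modulus to zero. After $a$ is multiplied by a positive constant, there is a threshold $h'$ for which $(a,h')$ is nearly flat and satisfies (10).*

*Proof.* **Step 1: removing the largest weights.** Let $H$ be the set of removed indices, and let $b=\min_{i\in H}|c_i|$, so that $\|a\|_\infty\le b$. Write $U_t=V_t+Y'_t$, where $V_t=\sum_{i\in H}c_iX_{t-i}$. Choose an upper quantile of each of $V_1,\dots,V_m$ under $P_0$, and let $v$ be the largest. Put $h'=h_1-v$.

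With probability at least $1-mn^{-5}$, all these $V_t$ are at most $v$. In that case $N_1\ge\min(N',m)$. Lemma 3 now gives the second inequality in (10).

Choose $y<y'$ so that $F_1$, and hence $F_0$, gives positive mass to both $(-\infty,y]$ and $[y',\infty)$. Fix a time $t$ at which $v$ is attained. Call $i\in H$ *improvable* if either $c_i\ge0$ and $X_{t-i}\le y$, or $c_i<0$ and $X_{t-i}\ge y'$. By Hoeffding's inequality, there is a constant $\beta>0$ for which the event
$$B=\{V_t\ge v,\ \text{and at least }\beta j\text{ indices are improvable}\}$$
has $P_0(B)\ge n^{-5}/2$. This event involves $j$ observations, so (A2) and Hölder's inequality give $P_0(B)\le K^jP_\infty(B)^{\epsilon/(1+\epsilon)}$. Thus $P_\infty(B)\ge e^{-Kj}$.

Under $P_\infty$, independently redraw each of these observations from $F_0$ with probability $1/2$. Their joint law is unchanged. With conditional probability at least $e^{-Kj}$, exactly the improvable observations are redrawn, and each lands in the opposite half-line. With $\alpha=\beta(y'-y)$, it follows that
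$$P_\infty(V_t\ge v+\alpha jb)\ge e^{-Kj}.$$
Since $V_t$ and $Y'_t$ are independent, Lemma 3 yields
$$P_\infty(Y_1'>h'-\alpha jb)\le e^{Kj}/\gamma.\tag{13}$$
This implies the first inequality in (10). It also shows that $a\ne0$. Otherwise (13) would force $h'\ge0$ and $N'=\infty$, contradicting the second inequality in (10).

**Step 2: a linear constraint on the weights.** By (10) and Markov's inequality, $P_0(N'\le n+n^{0.52})\ge n^{-1/2}$. Fix a new time $t\le n+n^{0.52}$ with $P_0(Y'_t>h')\ge n^{-2}$. By (1),
$$h'\le\theta\sum_{i<t}a_i+K\|a\|_2\log n.\tag{14}$$
Call $x\in J^m$ *admissible* if $\sum I(x_i)\le nI_\theta-n^{0.53}$. For such $x$, the right side of (4) exceeds that of (13). Therefore
$$\sum a_ix_i-K\|a\|_2\le h'-\alpha jb.\tag{15}$$
Since $\|a\|_2^2\le b\|a\|_1$, the arithmetic–geometric mean inequality gives
$$K\|a\|_2\log n\le\tfrac12\alpha jb+K\|a\|_1(\log n)^2/j.$$
Combining this with (14) and (15), we find that every admissible $x$ satisfies
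$$\tfrac12\alpha jb+\sum_ia_i\,(x_i-\theta1_{i<t})\le Kn^{-0.45}(\log n)^2\,\|a\|_1.\tag{16}$$

**Step 3: choosing $x$.** Let $\bar a$ be a median of $a_0,\dots,a_{t-1}$, and let $d_i=a_i-\bar a1_{i<t}$. Because $\bar a$ is a median, there are $\zeta_i\in[-1,1]$ with $\zeta_id_i=|d_i|$ and $\sum_{i<t}\zeta_i=0$. Take
$$x_i=(\theta-n^{-0.45})1_{i<t}+n^{-1/4}\zeta_i .$$
Taylor expansion at $\theta$ and at $0$ gives $\sum I(x_i)\le t(I_\theta-\lambda n^{-0.45})+K\sqrt n$, so $x$ is admissible. As $\sum a_i\zeta_i=\|d\|_1$, inequality (16) gives
$$\|d\|_1\le Kn^{-0.2}(\log n)^2\|a\|_1,\qquad b\le Kn^{-0.9}(\log n)^2\|a\|_1.\tag{17}$$
In particular, $\bar a\neq0$, $\|a\|_1\sim t|\bar a|$ and $\sum_{i<t}a_i\sim t\bar a$.

If $\bar a<0$, the admissible choice $x=0$ violates (16). We may therefore rescale so that $\bar a=1$. If $t<n-n^{0.8}$, the choice $x_i=(\theta+n^{-1/4})1_{i<t}$ is admissible and violates (16). Thus $|t-n|\le n^{0.8}$.

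Now (17) gives $\|a-\mathbf 1_n\|_1\le n^{0.81}$ and $\|a-\mathbf 1_n\|_\infty\le n^{0.11}$. Hence $\|a-\mathbf 1_n\|_2\le n^{0.46}$. Finally, (14) and (15), the latter with $x_i=(\theta-n^{-0.45})1_{i<t}$, give $|h'-\theta n|\le Kn^{0.81}$. ∎

## 5. Comparison with the MA and FD algorithms

We now optimize the span and threshold of the two standard schemes. The MA has $k$ weights equal to $1$. The FD, oriented to detect an increase, has $\ell$ weights equal to $1$ followed by $\ell$ weights equal to $-1$.

**Theorem 4 (The two standard schemes).** *Subject to $A\ge\gamma$:*

1. *Among MA algorithms,*
$$\inf D=n+(1+o(1))\frac{\sigma\psi(\lambda)}{\theta I_\theta}\sqrt{n\log n}.$$
2. *Among FD algorithms in the normal case, $\inf D=(4+o(1))n$.*

*Proof.* Write $\tau=h/\theta$, and put $\ell=k$ for the MA. In both schemes, $E_0Y_t=\theta t$ for $t\le\ell$. Doob's inequality gives $E_0\max_{t\le\ell}|Y_t-\theta t|\le K\sqrt\ell$. Hence, when $\ell\le m$ and $h\ge0$,
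$$E_0\min(N,\ell)=\min(\tau,\ell)+O(\sqrt n).\tag{18}$$

**1.** Let $\Delta=\sigma\sqrt{n\log n}/\theta$. For the upper bound, take $\tau=n+\psi(\lambda)\Delta/I_\theta+K$ and $k=\lceil\tau+\Delta\rceil$. For a suitable $K$, Chernoff's inequality gives
$$-\log p\ge\tau I_\theta-(k-\tau)\psi(\lambda)\ge\log(2\gamma).$$
Cramér's theorem gives $P_0(Y_k\le h)=O(n^{-1/2})$. Lemma 1, (9) and (18) now give $A\ge\gamma$ and $D\le\tau+O(\sqrt n)$.

For the lower bound, we may assume $D\le n+n^{0.51}$. The vector $a$ in Theorem 3 has $\min(k,m)-j$ nonzero entries, all equal, so $k=n+O(n^{0.82})$. Since $p\le k/\gamma$, (4) with $x_i=\theta/2$ shows that $h>0$.

Let $r=\lfloor n/(\log n)^3\rfloor$. For $1\le t\le k+r$, the difference $Y_t-Y_k$ has mean $-\theta(k-t)^+$ and coefficient norm at most $\sqrt{2|t-k|}$. By (1), all these differences are at most $\sqrt n$ with probability at least $1-n^{-3}$. Therefore
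$$D_0\ge\min(\tau,k)-K\sqrt n+r\,P_0(Y_k\le h-\sqrt n).\tag{19}$$
If $\tau\ge k$, the last probability is bounded away from zero, contradicting $D\le n+n^{0.51}$. Hence $x=h/k$ lies in $(0,\theta)$.

Apply (4) with $x_i=x+K/\sqrt k$ for a sufficiently large $K$. Together with $p\le k/\gamma$, this gives $kI(x)\ge nI_\theta-K\sqrt n$. In terms of $\varphi(x)=I(x)/x$,
$$\tau\ge(n-K\sqrt n)\,\varphi(\theta)/\varphi(x).\tag{20}$$
The function $\varphi$ is increasing, and $\varphi'(\theta)=\psi(\lambda)/\theta^2$. Fix $\eta\in(0,1)$. There are two cases.

- If $k-\tau<(1-\eta)\Delta$, the probability in (19) is at least $n^{-1/2+\eta/2}$ by Cramér's theorem. Then (19) and (20) give $D_0\ge n+n^{1/2+\eta/4}$.
- Otherwise $x\le\theta-(1-\eta)\theta\Delta/k$. Then (19) and (20) give $D_0\ge n+(1-\eta-o(1))\psi(\lambda)\Delta/I_\theta$.

Letting $\eta\downarrow0$ proves the first part.

**2.** For the upper bound, take $\ell=\lceil(8+\eta)n\rceil$ and $h=\theta\sqrt{2\ell n}$. Then $p=\bar\Phi(\theta\sqrt n)$, which lies between $1/(K\gamma\sqrt n)$ and $1/(2\gamma)$. For some $\eta'>0$,
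$$P_0(Y_\ell\le h)=\bar\Phi\big(\theta\sqrt{\ell/2}-\theta\sqrt n\big)\le\gamma^{-1-\eta'}.$$
The tests at times $3\ell,5\ell,\dots$ are independent of each other and of $Y_\ell$. Each signals with probability $p$, because the weights sum to zero. Thus $E_0(N-\ell)^+\le2\ell\gamma^{-1-\eta'}/p\to0$. Lemma 1 and (18) give $A\ge\gamma$ and $D\le\sqrt{2\ell n}+O(\sqrt n)$. Now let $\eta\downarrow0$.

For the lower bound, assume $D\le4n$. If $\ell\ge m$, the algorithm in Lemma 3 is an MA of span $m$ with $h_1\ge(1-o(1))\theta\sqrt{nm}$. Then (18) gives $\bar D\ge(5-o(1))n$, which is impossible. Hence $\ell<m$, and $p\le2\ell/\gamma$ gives
$$h\ge(1-o(1))\theta\sqrt{2\ell n}.\tag{21}$$

Suppose $\ell\le8(1-\eta)n$ for a fixed $\eta>0$. Obtain $Q$ from $P_0$ by giving $X_{1-\ell},\dots,X_0$ mean $\theta/4$ and $X_1,\dots,X_\ell$ mean $3\theta/4$. The function $t\mapsto E_QY_t$ is piecewise linear. Its values at $0,\ell,2\ell,3\ell$ are $\theta\ell/4,\theta\ell/2,\theta\ell/4,0$, and it vanishes afterwards. Its maximum is thus at most $\sqrt{1-\eta}\,\theta\sqrt{2\ell n}$.

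By (21), $Q(N\le3\ell)\to0$. A union bound over the later tests gives $Q(N>1/(4p))\ge3/4-o(1)$. Under $Q$, the variable $\log(dQ/dP_0)$ has mean $\ell\theta^2/16\le(1-\eta)\log\gamma$ and variance $O(n)$. Changing measure,
$$D_0\ge\frac1{8p}\gamma^{-(1-\eta)}e^{-K\sqrt n}\ge\gamma^{\eta-o(1)},$$
a contradiction. Therefore $\ell\ge(8-o(1))n$, and (18) and (21) give $D_0\ge(4-o(1))n$. ∎

The FD has the advantage that its weights sum to zero, so the mean before the change need not be known. This property does not cause the factor $4$.

**Corollary (Unknown initial mean).** *In the normal case, the optimum in Theorem 2 is attained, up to $o(\sqrt n)$, by weights that sum to zero.*

*Proof.* Use (5) with $3\gamma$ in place of $2\gamma$ in (6). Append $\lceil n^3\rceil$ equal weights whose sum is $-C_k$. The appended part has variance $O(1/n)$, so $e^{-Kn}\le p\le1/(2\gamma)$ and Lemma 1 applies.

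Up to time $T=\lfloor n^{2.4}\rfloor$, the appended part has $P_0$-mean $O(n^{0.4})$. It therefore stays above $-n^{0.41}$, except with probability at most $\exp(-n^{1.8})$. Let $N''$ be the run length for the original weights with the threshold raised by $n^{0.41}$. The proof of Theorem 1, with $2\rho$ in place of $\rho$, gives the same bound for $E_0N''$. Disjoint windows give $P_0(N''>T)\le\exp(-n^{1.3})$.

Thus $N\le N''$ outside an event of probability at most $2\exp(-n^{1.3})$ that is determined by time $T$. On that event, later disjoint windows bound the conditional mean of $N$ by $T+Kn^3/p\le e^{Kn}$. Its contribution to $D_0$ tends to zero. ∎

Table 1 collects the results for the normal case.

| Procedure | Smallest delay at ARL $\gamma$ | Source |
|---|---|---|
| Unrestricted | $n+O(1)$ | Lorden (1971), Pollak (1985) |
| Any MOSUM | $n+(2\kappa+o(1))\sqrt n/\theta$ | Theorem 2 |
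| MOSUM with zero-sum weights | $n+(2\kappa+o(1))\sqrt n/\theta$ | Corollary |
| Moving average | $n+(1+o(1))\sqrt{n\log n}/\theta$ | Theorem 4 |
| Filtered derivative | $(4+o(1))n$ | Theorem 4 |

*Table 1. Optimal delays for a shift $\theta$ in standard normal noise, where $n=2\log\gamma/\theta^2$ and $2\kappa\approx1.41$.*

## 6. Conclusion

We have determined the smallest detection delay of a moving sum algorithm to second order, over all spans and all real weights. It is attained by the tapered window (5). Equal weights enlarge the second-order term by a factor of order $\sqrt{\log n}$. In normal noise, the best filtered derivative is asymptotically four times slower than the optimum, although other zero-sum weights attain it.

These results are asymptotic, and the weights are tuned to a specified shift. How much the taper gains at moderate ARL values remains to be measured.
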